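# Pooling Budgets and Information in Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting price of a cost-function prediction market whose traders have limited budgets and private information. The traders are risk neutral, share a prior, and trade publicly in turn, either myopically or in any Nash equilibrium of the discounted game. For every finite outcome space and every cost function meeting standard regularity assumptions, the price converges almost surely to the price that one trader would set if she held the sum of the budgets and the limiting public belief. Budget additivity, which can fail when each trader acts once, therefore always holds in the limit of repeated trading.

For the logarithmic market scoring rule with liquidity $b$, total budget $B$ and separable information, myopic play ends within expected total variation distance $2e^{-B/b}$ of the full-information posterior, however the budget is divided. This bound is asymptotically tight. In equilibrium the probability that a trader is ruined must be added, and an example with public randomization shows that it cannot be omitted. Under separability, an arbitrarily small reward for public forecasts makes the limiting price in every equilibrium equal to that of one trader with all the money and all the information.

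## 1 INTRODUCTION

A company that wants to know when a product will ship can give each engineer an account and let the engineers bet against an automated market maker. One of them knows the state of the hardware, another the state of the software, and none can afford to move the prices very far. The company hopes that the market will nevertheless act like one well-informed and well-funded forecaster.

This hope has two parts: the market should pool information, and it should pool money. Ostrovsky (2012) proved that information about *separable* securities is pooled in every equilibrium, but his traders can sustain any loss. Devanur, Dudík, Huang and Pennock (2015) studied the pooling of money under the natural budget constraint of Fortnow and Sami (2012), which caps a trader's loss in every outcome. They call a market *budget additive* if like-minded traders, acting myopically once each, move the price as one trader with their combined budget would. They proved this property under a geometric condition of acute angles and showed that it fails in general. Their traders have no private information.

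We treat the two parts together. Our traders are risk neutral, share a prior, observe private signals, and return to the market in turn. Trades are public, and each budget limits the trader's cumulative loss. Play is either myopic or a Nash equilibrium of the discounted game. The benchmark is the *pooled trader*, who holds the total budget $B$ and trades once.

Our main result (Theorem 4.1) is that the price converges almost surely to the pooled trader's price for the limiting public belief. No condition on angles is needed, only the standing regularity assumptions of Devanur et al. The pooled trader would also choose this price if she had the limiting private belief of any trader who is not *ruined*, where ruin means that the market value of an account tends to zero. For myopic traders and costs with interior prices, such as the logarithmic market scoring rule (LMSR), there is no exception for ruin.

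The most direct application is to the choice of LMSR liquidity $b$. With myopic traders and separable information, the expected error of the limiting price is at most $2e^{-B/b}$ (Theorem 5.4). Neither the exponent nor the leading constant can be improved. A designer who wants limiting error $\varepsilon$ can take $b=B/\ln(2/\varepsilon)$ without knowing who holds the money or the information.

For strategic traders the division of the money can matter. We construct an LMSR equilibrium, using public coin tosses, in which two poor traders know the outcome and the total budget is arbitrarily large, yet with probability close to one the market learns nothing (Theorem 6.1). For separable information we give two remedies. In LMSR, the error in every equilibrium vanishes as all the individual budgets grow (Theorem 6.2). In any market, an arbitrarily cheap poll makes the limit exactly the pooled trader's price for the pooled information (Theorem 6.3).

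**Proof overview and techniques.** A trader whose account is worth a fraction $\alpha$ of all accounts can afford, at current prices, a fraction $\alpha$ of the pooled trader's optimal portfolio. She can move a small step toward that portfolio at negligible price impact. So if she has no profitable trade, she already does as well as that fraction, according to her own belief. We average this inequality over her signal and sum over traders. The result says that the market does at least as well as a wealth-weighted average of privately informed pooled traders. But the market state is public, so it cannot do better than a publicly informed pooled trader. Both comparisons must be equalities, which gives additivity and agreement at once.

The proportional portfolio is the device behind classical aggregation theorems for price-taking investors (Rubinstein, 1974). Averaging over signals is the idea behind agreement theorems (Aumann, 1976; Geanakoplos and Polemarchakis, 1982). To show that profitable trades die out in equilibrium, we adapt Ostrovsky's argument with continuation values.

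**Other related work.** We use cost-function market makers (Hanson, 2007; Abernethy et al., 2013). Eisenberg and Gale (1959), Manski (2006), and Ottaviani and Sørensen (2015) study wealth constraints in competitive markets with differing priors. Sethi and Wortman Vaughan (2016) study repeated trading by risk-averse traders with fixed beliefs. Iyer et al. (2014) prove aggregation for risk-averse strategic traders under a smoothness condition. Abernethy et al. (2014) use budgets to limit the damage done by uninformative traders, and Dudík et al. (2017) analyze liquidity under exponential utility.

Separability goes back to DeMarzo and Skiadas (1998), and Chen et al. (2012) study it for several securities. Kong and Schoenebeck (2023) and Frongillo et al. (2023) show that approximate agreement implies accuracy for substitutable signals. With budgets, agreement itself is in question, because a trader who disputes the price may be unable to act.

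## 2 PRELIMINARIES

**Securities and cost function.** Outcomes are payoff vectors in a finite set $\Omega\subset\mathbb R^n$ with $|\Omega|\ge2$. Beliefs are expected payoff vectors. They lie in $\mathcal M=\operatorname{conv}\Omega$, whose diameter we denote by $d$. The market maker has a cost function $C$ with conjugate $C^*$. Throughout, we make the three assumptions of Devanur et al.:

- $C$ is convex and differentiable on $\mathbb R^n$;
- $\mathcal M\subseteq\operatorname{dom}C^*$;
- $\operatorname{ri}\mathcal M\subseteq\operatorname{ri}\operatorname{dom}C^*$.

The price in state $q$ is $p(q)=\nabla C(q)$. A trade from $q$ to $q'$ has utility
$$U(q',\mu;q)=(q'-q)\cdot\mu-C(q')+C(q).$$
Utilities of consecutive trades add up, and convexity gives
$$U(q',p(q);q)\le0\le U(q',p(q');q).\tag{2.1}$$
The initial state is $q_0$. The market maker's worst-case loss $L=\max_{\omega\in\Omega}\sup_qU(q,\omega;q_0)$ is finite.

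We say that *prices are interior* if $p(q)\in\operatorname{ri}\mathcal M$ for all $q$. This holds for the log-partition cost $C(q)=b\ln\sum_\omega e^{q\cdot\omega/b}$ and for direct sums of such costs. LMSR is the log-partition cost on the standard basis vectors.

**The pooled trader.** Fix a total budget $B>0$ and put $R=B+L$. Define
$$W_q=B+U(q,\cdot\,;q_0),\qquad \mathcal Q=\{q:W_q\ge0\text{ on }\mathcal M\},\qquad V(\mu)=\max_{q\in\mathcal Q}W_q(\mu).$$

Let $\mathcal L$ be the linear space parallel to the affine hull of $\operatorname{dom}C^*$. Displacements in $\mathcal L^\perp$ affect neither prices nor payoffs, so in the analysis we replace states by their projections on $\mathcal L$.

**Lemma 2.1.** *With this convention, $\mathcal Q$ is compact.*

*Proof.* Take $\mu\in\operatorname{ri}\mathcal M$. The function $C^*$ is bounded by some $c$ on a ball of radius $\eta>0$ around $\mu$ in $\mu+\mathcal L$. Hence $C(q)\ge q\cdot\mu+\eta\|q\|-c$ for $q\in\mathcal L$. The condition $W_q(\mu)\ge0$ therefore bounds $\|q\|$, and $\mathcal Q$ is closed. ∎

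So the maximum defining $V$ is attained, $V$ is convex, and $B\le V\le R$ on $\mathcal M$. We call a maximizer *optimal for* $\mu$. All states optimal for $\mu$ have the same price (Devanur et al., Theorem 2.2), which we denote by $\pi(\mu)$. Maximizers are always selected measurably.

**Traders and accounts.** There are $N$ traders, with budgets $B_i>0$ summing to $B$. The outcome $\omega$ and the signals $s=(s_1,\dots,s_N)$ are drawn from a common prior $P$. Trader $i$ observes $s_i$, which lies in a finite set $\Sigma_i$.

The traders move in cyclic order. In period $t=1,2,\dots$, trader $i(t)$ publicly moves the state from $q_{t-1}$ to $q_t$, possibly at random. Write $\nu_t=p(q_t)$. We allow, but do not require, public messages attached to trades and independent public coin tosses between periods.

An *account* is a non-negative affine function on $\mathcal M$. Trader $i$ holds
$$w_{i,t}=B_i+\sum_{u\le t:\ i(u)=i}U(q_u,\cdot\,;q_{u-1}).$$
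Her budget constraint is that $w_{i,t}$ is always an account. Note that $\sum_iw_{i,t}=W_{q_t}$. Thus $q_t\in\mathcal Q$ and $0\le w_{i,t}\le R$.

**Beliefs.** Let $\mathcal H_t$ be the public history before the move of period $t+1$, and let $\mathcal H=\mathcal H_\infty$. The public, private and full-information beliefs are
$$\bar\mu_t=\mathbb E[\omega\mid\mathcal H_t],\qquad\mu_{i,t}=\mathbb E[\omega\mid\mathcal H_t,s_i],\qquad\mu^*=\mathbb E[\omega\mid s].$$
The first two are bounded martingales. We denote their limits by $\bar\mu$ and $\mu_i$. They satisfy $\mathbb E[\mu_i\mid\mathcal H]=\bar\mu$.

**Rational play.** The best immediate gain for a trader with account $w$ and belief $\mu$ is
$$g(q,w,\mu)=\sup\{U(q',\mu;q):\ w+U(q',\cdot\,;q)\ge0\text{ on }\mathcal M\}\ \ge0.$$
Put $g_t=g(q_{t-1},w_{i(t),t-1},\mu_{i(t),t-1})$. This supremum is attained, by Lemma 2.1.

Play is *myopic* if every trade attains $g_t$. An *equilibrium* is a Nash equilibrium of the game with discount factor $\beta\in(0,1)$ and payoffs
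$$(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb E\,w_{i,t}(\omega)=B_i+\sum_{t\ge1}\beta^{t-1}\mathbb E\,[w_{i,t}(\omega)-w_{i,t-1}(\omega)].\tag{2.2}$$
Discounting can represent either a limited planning horizon or a chance $1-\beta$ that the market closes after each period. Limits always refer to the infinite sequence of play. *Rational play* means myopic play or an equilibrium. In the myopic case we set $\beta=0$.

**Proposition 2.2.** *Suppose that prices are interior and that $2\sum_i|\Sigma_i|$ public messages are available. Then an equilibrium exists for every $\beta\in(0,1)$.*

The proof is in Appendix D. LMSR needs no added messages, since they can be encoded by purchases of the riskless bundle.

**Definition 2.3 (Ruin).** Let $\hat\nu_t$ be the point of $\mathcal M$ nearest to $\nu_t$. The *market value* of trader $i$'s account is $m_{i,t}=w_{i,t}(\hat\nu_t)$, and $m_t=\sum_im_{i,t}$. Trader $i$ is *ruined* if $m_{i,t}\to0$.

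## 3 CHARACTERIZING THE END OF TRADE

We first show that a trader with nothing to gain holds an account of maximal expected return. The lemma is stated for sequences because $g$ need not be continuous.

**Lemma 3.1 (Maximal return).** *Let $(q^k,w^k,\mu^k)\to(q,w,\mu)$ be a convergent sequence of states, accounts and beliefs with $g(q^k,w^k,\mu^k)\to0$. Then $\nu=p(q)$ lies in $\mathcal M$, and*
$$w(\nu)f(\mu)\le f(\nu)w(\mu)\quad\text{for every account }f.\tag{3.1}$$

*Proof.* No trade at $(q,w)$ can both leave a strictly positive account and have positive utility under $\mu$. The same purchase would otherwise be feasible for large $k$, with utility bounded away from zero. We use the expansion
$$U(q+\theta\delta,x;q)=\theta\,\delta\cdot(x-\nu)-o(\theta)\qquad(\theta\downarrow0),$$
whose error term does not depend on $x$.

If $\nu\notin\mathcal M$, choose $\delta$ with $\delta\cdot(x-\nu)>0$ on $\mathcal M$. A small multiple of $\delta$ is a trade of the excluded kind. So $\nu\in\mathcal M$.

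Now suppose that (3.1) fails for $f$. Then $w(\nu)>0$, and after adding a small constant we may assume $f>0$. Rescale $f$ so that $f(\nu)=w(\nu)$, which gives $f(\mu)>w(\mu)$. The function $f-w$ equals $\delta\cdot(x-\nu)$ on $\mathcal M$ for some $\delta$. Buying $\theta\delta$ leaves the account $(1-\theta)w+\theta f-o(\theta)$. For small $\theta$ this is again a trade of the excluded kind. ∎

**Corollary 3.2.** *Let $q$ be optimal for $\mu$ and let $\nu=\pi(\mu)$. Then $\nu\in\mathcal M$, and $W_q(\nu)f(\mu)\le f(\nu)V(\mu)$ for every account $f$. In particular, $\|\pi(\mu)-\mu\|\le dL/R$.*

*Proof.* Since $g(q,W_q,\mu)=0$, Lemma 3.1 applies to the constant sequence. By (2.1), $W_q(\nu)\ge B$, so $f(\nu)\ge(B/R)f(\mu)$. Hence $f(\mu)-f(\nu)\le L/R$ for every affine $f:\mathcal M\to[0,1]$, which gives the norm bound. ∎

Next we show that rational play exhausts the available gains.

**Lemma 3.3 (Vanishing gains).** *Let $J_t=\frac12C(q_{t-1})+\frac12C(q_t)-C\big(\frac12(q_{t-1}+q_t)\big)\ge0$. Under rational play,*
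$$\sum_t\mathbb E\,g_t\le\frac L{1-\beta},\qquad\sum_t\mathbb E\,J_t\le\frac R{1-\beta}.$$
*Almost surely, $g_t\to0$ and $\nu_t-\nu_{t-1}\to0$.*

*Proof.* Put $a_t=\mathbb E\,U(q_t,\omega;q_{t-1})$, $S_T=\sum_{t\le T}a_t\in[-B,L]$ and $\Psi_t=\sum_{k\ge0}\beta^ka_{t+k}$.

In equilibrium, any trader could follow her strategy through period $t-1$ and then stop trading. The mover could make her best immediate trade in period $t$ and then stop. None of these deviations raises (2.2). Summing over traders gives $\Psi_t\ge\mathbb E\,g_t\ge0$. Under myopic play this holds with $\Psi_t=\mathbb E\,g_t$.

Summing the identity $\Psi_t=a_t+\beta\Psi_{t+1}$ over $t\le T$ gives
$$\beta\Psi_1+(1-\beta)\sum_{t\le T}\Psi_t=S_T+\beta\Psi_{T+1}=(1-\beta)\sum_{k\ge0}\beta^kS_{T+k}\le L.\tag{3.2}$$
This proves the first bound.

Half of the trade made in period $t$ has utility $\frac12U(q_t,\cdot\,;q_{t-1})+J_t$, so it is feasible. Given the mover's information, $q_t$ is independent of $\omega$. Therefore
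$$\mathbb E\,J_t\le\mathbb E\,g_t-a_t/2,\tag{3.3}$$
and the second bound follows from $S_T\ge-B$.

Thus $g_t\to0$ and $J_t\to0$ almost surely. At any cluster point $(q,q')$ of $(q_{t-1},q_t)$, the function $C$ is then affine on $[q,q']$. So $p(q)$ is a subgradient at $q'$, and $p(q)=p(q')$. Compactness of $\mathcal Q$ finishes the proof. ∎

## 4 BUDGET ADDITIVITY IN THE LIMIT

We can now state the main result.

**Theorem 4.1 (Budgets are pooled).** *Under rational play, the following hold almost surely.*

*(a) The price $\nu_t$ converges to $\nu_\infty=\pi(\bar\mu)$.*

*(b) Every trader $i$ who is not ruined has $\pi(\mu_i)=\nu_\infty$.*

*(c) If play is myopic and prices are interior, then every trader has $\pi(\mu_i)=\nu_\infty$.*

The map $\pi$ depends on the budgets only through their sum. Without private signals we obtain an unconditional form of budget additivity.

**Corollary 4.2.** *If all traders have the belief $\mu$ and no private information, then under rational play $\nu_t\to\pi(\mu)$ almost surely, for every division of the budget.*

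**Example 4.3 (Obtuse triangle).** In Example 3.6 of Devanur et al., one trader with budget $1.215$ reaches her belief. Three traders with budgets $0.09$, $0.56$ and $0.565$ fall short after one trade each. At that point the first trader's account pays $(0.54,0,0)$ on the three outcomes, and the other two trades have made the first outcome overpriced. Her money is tied up in a bet that she would like to sell. By Corollary 4.2, the price converges to the common belief if the traders may return.

For log-partition costs there is also a rate, proved in Appendix C. It does not depend on the signals, and it depends on the securities only through $L$.

**Theorem 4.4 (Rate).** *For the log-partition cost with liquidity $b$, rational play and $T\ge N$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[V(\bar\mu_t)-W_{q_t}(\bar\mu_t)\big]\le\frac{6N^2R^2}{B}\sqrt{\frac{R}{b(1-\beta)T}}.$$

### 4.1 Proof of Theorem 4.1

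**Part 1: Each trader attains her share of the pooled value.** We claim that almost surely $\liminf m_t\ge B$ and, for every $i$,
$$\big[m_{i,t}V(\mu_i)-m_tw_{i,t}(\mu_i)\big]^+\to0.\tag{4.1}$$

Fix a sample path on which the beliefs converge and the conclusions of Lemma 3.3 hold. By compactness it suffices to consider a sequence of times $t$ along which $(q_t,w_{i,t})\to(q,w)$. Put $\nu=p(q)$.

For each such $t$, let $u+1$ be the next turn of trader $i$. Then $0\le u-t<N$, so $\nu_u\to\nu$. Also $w_{i,u}=w_{i,t}$ and $g(q_u,w_{i,u},\mu_{i,u})\to0$. Pass to a subsequence along which $q_u$ converges. Lemma 3.1 gives $\nu\in\mathcal M$ and (3.1) with $\mu=\mu_i$. In particular $m_{i,t}\to w(\nu)$ and $m_t\to W_q(\nu)$, and $W_q(\nu)\ge B$ by (2.1).

Take $f=W_{q'}$ with $q'$ optimal for $\mu_i$. Then $f(\mu_i)=V(\mu_i)$, and (2.1) gives
$$f(\nu)=W_q(\nu)+U(q',\nu;q)\le W_q(\nu).$$
So (3.1) yields $w(\nu)V(\mu_i)\le W_q(\nu)w(\mu_i)$, which proves the claim.

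**Part 2: Summing the shares.** Define
$$\Delta_i=\mathbb E[V(\mu_i)\mid\mathcal H]-V(\bar\mu).$$
This is non-negative by Jensen's inequality. Take conditional expectations in (4.1) given $\mathcal H$, using dominated convergence. Accounts are public and affine, so $w_{i,t}(\mu_i)$ averages to $w_{i,t}(\bar\mu)$. Summing over $i$, we find that almost surely
$$m_t\big[V(\bar\mu)-W_{q_t}(\bar\mu)\big]+\sum_im_{i,t}\Delta_i\le o(1).\tag{4.2}$$
Every term on the left is non-negative, so every term tends to zero.

**Part 3: Proof of (a) and (b).** Since $\liminf m_t\ge B$, every cluster point of $q_t$ is optimal for $\bar\mu$. This gives (a).

Let $q^*$ be an $\mathcal H$-measurable state optimal for $\bar\mu$. The non-negative variable $V(\mu_i)-W_{q^*}(\mu_i)$ has conditional expectation $\Delta_i$. On the event $\Delta_i=0$, the state $q^*$ is therefore optimal for $\mu_i$, and $\pi(\mu_i)=\nu_\infty$. On the event $\Delta_i>0$, (4.2) shows that trader $i$ is ruined. This gives (b).

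**Part 4: Proof of (c).** We show that $\Delta_i=0$ by working with returns, which do not depend on the size of an account. Let $\rho(\mu,\nu)$ be the maximum of $f(\mu)/f(\nu)$ over nonzero accounts $f$. Every account is a non-negative combination of the finitely many accounts defining the facets of $\mathcal M$. So $\rho$ is continuous on $\mathcal M\times\operatorname{ri}\mathcal M$.

A nonzero account is positive on $\operatorname{ri}\mathcal M$, and $w_{i,t}(\nu_t)\ge w_{i,t-1}(\nu_t)$ by (2.1). By induction, $m_{i,t}>0$ for all $t$. The normalized accounts $v_t=w_{i,t}/m_{i,t}$ are uniformly bounded, because $p(\mathcal Q)$ is a compact subset of $\operatorname{ri}\mathcal M$.

Let $t$ run through the turns of trader $i$. After a myopic trade, $g(q_t,w_{i,t},\mu_{i,t-1})=0$. Lemma 3.1 gives $v_t(\mu_{i,t-1})=\rho(\mu_{i,t-1},\nu_t)$. Hence $v_t(\mu_i)\to\rho(\mu_i,\nu_\infty)$, and
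$$\mathbb E[\rho(\mu_i,\nu_\infty)\mid\mathcal H]=\lim v_t(\bar\mu)\le\lim\rho(\bar\mu,\nu_t)=\rho(\bar\mu,\nu_\infty).$$

Put $m=W_{q^*}(\nu_\infty)$. By (2.1), $W_q(\nu_\infty)\le m$ for every $q$, so $V(\mu_i)\le m\,\rho(\mu_i,\nu_\infty)$. By Corollary 3.2, $m\,\rho(\bar\mu,\nu_\infty)\le V(\bar\mu)$. Together with the display, these give $\Delta_i\le0$. ∎

**Undiscounted payoffs.** Suppose instead that trader $i$ maximizes $\liminf_t\mathbb E\,w_{i,t}(\omega)$. In a Nash equilibrium, the deviations used in Lemma 3.3 show that $\mathbb E\,w_{i,t}(\omega)$ converges and that $\mathbb E\,g_t\to0$. Then $\mathbb E\,J_t\to0$ by (3.3). Every sequence of times thus has a subsequence along which $g_{t+k}$ and $J_{t+k}$ vanish almost surely for $1\le k\le N$. Parts 1–3 apply along it. So (a) holds in probability, and (b) holds for every trader with $\liminf_tm_{i,t}>0$.

## 5 INFORMATION AGGREGATION

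Theorem 4.1 gives a form of agreement. Even without budgets, agreement need not imply accuracy, as when the outcome is the parity of two independent fair signals. Separability excludes such cases.

**Definition 5.1.** A *tilt* of $P$ is a distribution proportional to $P(\omega,s)\lambda_0(\omega)\prod_i\lambda_i(s_i)$ for non-negative functions $\lambda_0,\dots,\lambda_N$, or a limit of such distributions. We call $P$ *separable* if the following holds under every tilt: whenever each $\mathbb E[\omega\mid s_i]$ is almost surely constant, so is $\mathbb E[\omega\mid s]$.

Ostrovsky assumes that the signals determine the outcome and imposes this requirement on all priors, so his condition implies ours. Ours also holds in LMSR markets whenever the signals are independent given the outcome. Tilts preserve that independence, and if each signal is then independent of the outcome, so is the whole profile.

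**Lemma 5.2.** *For $t\le\infty$, the law of $(\omega,s)$ given $\mathcal H_t$ is a tilt, and $\mathbb E[\omega\mid\mathcal H_t,s]=\mu^*$. If $P$ is separable, then for every $\varepsilon>0$ there is $c=c(\Omega,P,\varepsilon)$ such that*
$$\mathbb E\big[\|\mu^*-\bar\mu_t\|\bigm|\mathcal H_t\big]\le\varepsilon+c\sum_i\mathbb E\big[\|\mu_{i,t}-\bar\mu_t\|\bigm|\mathcal H_t\big].$$

*Proof.* By Bayes' rule, each move multiplies the public posterior by a function of the mover's signal. Martingale convergence covers $t=\infty$. Given $s$, the history is independent of $\omega$.

The expectations on the two sides are continuous functions on the compact set of tilts. By separability, the sum on the right is positive on the compact subset where the left side is at least $\varepsilon$. Take $c$ to be $d$ divided by the minimum of the sum on that subset, or $c=0$ if the subset is empty. ∎

In the next two theorems, set $r=0$ if play is myopic and prices are interior. Otherwise let $r$ be the probability that some trader is ruined. By Theorem 4.1 there is an event $A\in\mathcal H$ of probability $1-r$ on which
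$$\nu_\infty=\pi(\bar\mu)=\pi(\mu_1)=\dots=\pi(\mu_N).$$

**Theorem 5.3 (General costs).** *Fix $\Omega$, a separable $P$ and $\varepsilon>0$. There is $K$ such that, for every cost function and all budgets with $B\ge KL$, rational play satisfies $\mathbb E\|\nu_\infty-\mu^*\|\le\varepsilon+rd$.*

*Proof.* On $A$, Corollary 3.2 places $\bar\mu$ and every $\mu_i$ within $dL/R$ of $\nu_\infty$. Lemma 5.2, applied with $\varepsilon/2$, bounds the conditional error on $A$ by $\varepsilon/2+(2cN+1)dL/R$. Outside $A$ the error is at most $d$. ∎

For LMSR the bound is explicit and is the same for all separable priors. We view prices and beliefs as distributions, with coordinates $\nu[j]$, and write $\mathrm{TV}$ for total variation distance.

**Theorem 5.4 (LMSR).** *For LMSR with liquidity $b$, a separable $P$ and rational play,*
$$\mathbb E\,\mathrm{TV}(\nu_\infty,\mu^*)\le2e^{-B/b}+r.$$

*Proof.* Put $\kappa=e^{-B/b}$. At price $\nu$, the pooled account pays $B+b\ln(\nu[j]/\nu_0[j])$ in outcome $j$. So the pooled trader maximizes $\sum_j\mu[j]\ln\nu[j]$ subject to $\nu[j]\ge\kappa\nu_0[j]$. The first-order conditions give
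$$\pi(\mu)[j]=\max\{\kappa\nu_0[j],\ \theta\mu[j]\},$$
where $\theta\in(0,1]$ makes the coordinates sum to one.

Let $F=\{j:\nu_\infty[j]=\kappa\nu_0[j]\}$ and let $Y$ be its complement. Any $\mu$ with $\pi(\mu)=\nu_\infty$ equals $\nu_\infty/\theta$ on $Y$. Hence
$$\mu(\cdot\mid Y)=\nu_\infty(\cdot\mid Y),\qquad\mu(F)\le\nu_\infty(F)\le\kappa.\tag{5.1}$$

Fix a history in $A$, and condition further on $\omega\in Y$. The resulting law is a tilt. By (5.1), every trader's posterior under this tilt is the constant $\nu_\infty(\cdot\mid Y)$. Separability gives $\mu^*(\cdot\mid Y)=\nu_\infty(\cdot\mid Y)$ whenever $\mu^*(Y)>0$.

The two distributions therefore share mass $\min\{\mu^*(Y),\nu_\infty(Y)\}$ on $Y$, and
$$\mathrm{TV}(\nu_\infty,\mu^*)\le\nu_\infty(F)+\mu^*(F).$$
Given $\mathcal H$, the right side has expectation $\nu_\infty(F)+\bar\mu(F)\le2\kappa$. Outside $A$ the distance is at most one. ∎

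**Example 5.5 (Tightness).** Take a binary LMSR in which YES has initial price $y$. Let the signals be independent bits, each equal to one with probability $a$, where $a^{N-1}=\kappa y$. Let YES occur when all bits are one. This prior is separable, because a trader who sees a zero rules out YES.

Each trader assigns YES probability $0$ or $\kappa y$. In both cases it is myopically optimal to spend her whole budget on NO. After one cycle the price is $\kappa y$, nothing has been revealed, and trading stops. The expected error is $a^N(1-\kappa y)+(1-a^N)\kappa y$. It tends to $2\kappa(1-\kappa)$ as $N\to\infty$ and $y\to1$.

## 6 RUIN AND ITS REMEDIES

The term $r$ is necessary, even when the total budget is large and no trader has exclusive information.

**Theorem 6.1 (Ruin can block aggregation).** *Consider a binary LMSR with $b=1$, a uniform prior, initial price $1/2$, and public coin tosses. Trader 1 is uninformed, and traders 2 and 3 know the outcome. For every $\varepsilon>0$ there are budgets $B_2=B_3>0$ with the following property. For every total budget $B\ge7$ and every $\beta\in[0.999,1)$, some equilibrium has $\nu_\infty=(1/2,1/2)$ with probability at least $1-\varepsilon$.*

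In this equilibrium the informed traders keep silent and give up their money, in return for a small chance of a much larger payment. The construction is in Appendix A. It is a Nash equilibrium, and we do not claim that its off-path threats are sequentially rational. With the same budgets, myopic play has expected error at most $2e^{-B}$.

One remedy is to make every trader rich. The next theorem is proved in Appendix B.

**Theorem 6.2 (Large individual budgets).** *Fix an LMSR market, a separable $P$, $\beta\in(0,1)$ and $\varepsilon>0$. There is $K$ such that if all $B_i\ge K$, then every equilibrium has $\mathbb E\,\mathrm{TV}(\nu_\infty,\mu^*)\le\varepsilon$.*

The other remedy works for all budgets and cost functions. In a *market with an $\varepsilon$-poll*, each trader maintains a public forecast $\phi_{i,t}\in\mathcal M$. It has a fixed initial value, and she may revise it at her turns. When the market closes she receives the Brier (1950) score of her current forecast. Formally, $w_{i,t}(\omega)$ is replaced in her objective by
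$$w_{i,t}(\omega)+\varepsilon\big(1-\|\phi_{i,t}-\omega\|^2/d^2\big).$$
The budget constraint is unchanged, and the poll costs at most $N\varepsilon$ in total.

**Theorem 6.3 (Budgets and information are pooled).** *Let $P$ be separable and $\varepsilon>0$. In a market with an $\varepsilon$-poll, under rational play, $\nu_t\to\pi(\mu^*)$ almost surely.*

*Proof.* Repeat the derivation of (3.2) with the poll scores included in the payoffs. A trader who stops now also freezes her forecast. A mover who first reports her belief gains an additional $\varepsilon\|\phi_{i,t-1}-\mu_{i,t-1}\|^2/d^2$. We obtain
$$\sum_t\mathbb E\Big[g_t+\frac{\varepsilon}{d^2}\|\phi_{i(t),t-1}-\mu_{i(t),t-1}\|^2\Big]\le\frac{L+N\varepsilon}{1-\beta}.$$

Inequality (3.3) is unchanged, so $\sum_t\mathbb E\,J_t<\infty$ as well. The proof of Theorem 4.1(a) now gives $\nu_t\to\pi(\bar\mu)$.

The display also shows that each $\mu_i$ is a limit of public forecasts. It is therefore $\mathcal H$-measurable and equals $\bar\mu$. Lemma 5.2 gives $\bar\mu=\mu^*$. ∎

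The poll thus removes both the failure in Theorem 6.1 and the halt of learning in Example 5.5.

## A PROOF OF THEOREM 6.1

We describe states by the price of YES and ignore messages. Moving the price from $y$ to $y'$ pays $\ln(y'/y)$ on YES and $\ln\frac{1-y'}{1-y}$ on NO. Call traders 2 and 3 *insiders*. The market is at *level* $z$ if the price is $1/2$, trader 1 is to move, and each insider has the constant account $\ln(1+z)$. Put $\eta=1/1296$ and $\bar z=\eta/20$.

**Transfers.** A transfer from level $z$ to level $z'>z/2$ takes twelve periods. In the first six, trader 3 passes and the others make four trades.

1. Trader 1 sets the price to $y=z/(2z')$.
2. Trader 2 moves it to $(y+z)/(1+z)$. Her account becomes $\ln(1+2z')$ on YES and $0$ on NO.
3. Trader 1 sets the price to $(1+2z')/(2+2z')$.
4. Trader 2 moves it to $1/2$. Her account becomes the constant $\ln(1+z')$.

The next six periods repeat this with the insiders exchanged. No move depends on the outcome.

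**Disclosure.** Trader 1 sets the price to $\eta$ or $1-\eta$, according to a fair public coin. Traders 2, 3 and 1 then push it toward the true outcome as far as their accounts allow. Trader 1 infers that outcome from the insiders' trades. After this nobody trades.

An insider at level $z$ who finds the true outcome priced at $y$ ends with $\ln(1+z/y)$.

**The strategies.** Fix a large $k_0$ and let $B_2=B_3=\ln(1+k_0^{-4})$. Play starts in the *waiting phase*. Its round $k\ge k_0$ is a transfer from level $k^{-4}$ to level $(k+1)^{-4}$. After round $k$, play enters the *growth phase* with probability $k^{-3/2}$.

In the growth phase at level $z$, disclosure occurs if $9z>\bar z$. Otherwise a fair coin chooses between disclosure and a transfer to level $9z$, after which the growth phase continues. All levels are at most $\bar z$.

After any publicly visible departure from this description, everyone stops trading. If trader 2 trades toward the false outcome during disclosure, trader 3 passes, which is such a departure. So after any unilateral deviation no other trader trades again.

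A deviator therefore gets at most her *exit value*, the best expected account reachable by one trade. We compare it with her continuation value, the discounted average of her expected future accounts. The last three trades of disclosure attain the exit value, and no gain remains afterwards. We check the earlier moves, using $\beta^{12}\ge2/3$.

**Trader 1.** His belief is $1/2$, so his exit value is at most $B$. Before his final trade he only sets prices in $[\eta,1-\eta]$, and when he does so each insider's account is at most $2\bar z$. His account is therefore at least $B+\ln(2\eta)-4\bar z>B-7$, and his trades are feasible.

After disclosure, the total account on the true outcome is $B+\ln(2-e^{-B})$. Each insider holds at most $\bar z/\eta=1/20$ of it, so trader 1 holds at least $B+1/2$.

From any point of the growth phase, the expected wait for his final trade is at most $12+12+3=27$ periods. His continuation value there is at least
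$$B+\tfrac12-7.5\cdot27\,(1-\beta)>B+\tfrac14.$$

In waiting rounds from $k$ onward, all prices are $1/2+O(1/k)$, so his expected account is at least $B-O(k^{-2})$. His continuation value in round $k$ is thus at least $B-O(k^{-2})+\frac16k^{-3/2}$. This exceeds $B$ for large $k$.

**The insiders.** By (2.1), an insider with account $w$ at price $y$ has exit value at most $(\max w)/\min\{y,1-y\}$.

Let $v(z)$ be her continuation value at level $z$ of the growth phase before the coins are tossed, minimized over the two insiders and the two outcomes. With probability at least $1/4$, disclosure occurs at once with the true outcome priced at $\eta$. Each insider then finds it priced at most $2\eta$ and ends with at least $z/(4\eta)$. Hence
$$v(z)\ge\frac14\cdot\frac23\cdot\frac z{4\eta}=54z.$$
If $9z\le\bar z$, we also have $v(z)\ge v(9z)/3$. Iterating this up to a level in $(\bar z/9,\bar z]$ gives $v(z)\ge18\sqrt{z\bar z}$.

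During a growth transfer to level $z'$, prices lie in $[1/18,3/4]$ and her account is at most $2z'$. Her exit value is at most $36z'$, while her continuation value is at least $\frac23v(z')\ge36z'$.

In waiting round $k$, her exit value is $O(k^{-4})$. Her continuation value is at least $\frac23k^{-3/2}v((k+1)^{-4})$, which is at least a constant times $k^{-7/2}$.

**Conclusion.** All implied constants are absolute. So for large $k_0$, chosen independently of $B$ and $\beta$, the strategies form an equilibrium. Waiting lasts forever with probability at least $1-\sum_{k\ge k_0}k^{-3/2}\ge1-\varepsilon$, and in that case the price tends to $1/2$. ∎

## B PROOF OF THEOREM 6.2

Put $\Lambda=L/(1-\beta)$. The common value of the expressions in (3.2) is non-negative and at most $(1-\beta)S_T+\beta L$. So the non-negative variable $R-W_{q_T}(\omega)$ has mean $L-S_T\le\Lambda$. Each trade therefore has expected absolute payoff at most $2\Lambda$. For $K>b$, Markov's inequality gives
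$$\Pr[w_{i,u}(\omega)<b]\le2u\Lambda/(K-b).$$

Suppose that $i$ moves in period $u+1$. Let $Y$ be the set of outcomes where $w_{i,u}\ge b$. Put $\tilde\nu=\nu_u(\cdot\mid Y)$ and $\tilde\mu=\mu_{i,u}(\cdot\mid Y)$. She can replace the conditional price $\tilde\nu$ by $(\tilde\nu+\tilde\mu)/2$ and leave prices outside $Y$ fixed, since this loses at most $b\ln2$ on $Y$ and nothing elsewhere. Concavity of the logarithm and Pinsker's inequality give
$$g_{u+1}\ge b\,\mu_{i,u}(Y)\,\mathrm{TV}(\tilde\mu,\tilde\nu)^2.$$
It follows that $\mathrm{TV}(\mu_{i,u},\tilde\nu)\le\mu_{i,u}(Y^c)+\sqrt{g_{u+1}/b}$. This bound is trivial when $\mu_{i,u}(Y)=0$, with $\tilde\nu=\nu_u$ if $Y$ is empty. Since $\tilde\nu$ is public, Jensen's inequality and the triangle inequality give
$$\mathbb E\,\mathrm{TV}(\mu_{i,u},\bar\mu_u)\le\frac{4u\Lambda}{K-b}+2\sqrt{\mathbb E\,g_{u+1}/b}.$$

We have $\sum_t\mathbb E\,g_t\le\Lambda$ and $\sum_t\mathbb E\|\bar\mu_t-\bar\mu_{t-1}\|^2\le1$. So one of the first $T$ cycles contributes $O(1/T)$ to both sums. Let it start after period $t$, and let $u+1$ be trader $i$'s turn in it. Then
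$$\mathbb E\|\mu_{i,t}-\bar\mu_t\|\le\mathbb E\|\mu_{i,u}-\bar\mu_u\|+\mathbb E\|\bar\mu_u-\bar\mu_t\|=O(T/K+T^{-1/2}).$$
The constants do not depend on the budgets or the equilibrium.

Take $T=\lceil K^{2/3}\rceil$. By Lemma 5.2, $\mathbb E\|\mu^*-\bar\mu_t\|\to0$ uniformly as $K\to\infty$. Since $\bar\mu=\mathbb E[\mu^*\mid\mathcal H]$, we have $\mathbb E\|\mu^*-\bar\mu\|\le2\,\mathbb E\|\mu^*-\bar\mu_t\|$. Finally, $\|\nu_\infty-\bar\mu\|\le dL/R\to0$ by Theorem 4.1(a) and Corollary 3.2. ∎

## C PROOF OF THEOREM 4.4

Prices are interior, so $m_t=W_{q_t}(\nu_t)\ge B$. Put $\alpha_{i,t}=m_{i,t}/m_t$ and
$$e_{i,t}=\alpha_{i,t}V(\mu_{i,t})-w_{i,t}(\mu_{i,t}).$$
By Jensen's inequality, the $t$-th term in the theorem is at most $\sum_i\mathbb E\,e_{i,t}$.

**A profitable trade.** Drop the indices and suppose $e>0$. Let $q'$ be optimal for $\mu$, and put $f=(\alpha-e/(2R))W_{q'}$. Then $0\le f\le R$, and
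$$f(\mu)-w(\mu)\ge e/2,\qquad w(\nu)-f(\nu)\ge eB/(2R).$$

Let $\delta$ be the linear part of $f-w$, and put $\theta=beB/R^3$. We have $\theta\le1$, because $e\le R$ and $L\ge b\ln2$. Hoeffding's lemma gives
$$C(q+\theta\delta)-C(q)-\theta\,\delta\cdot\nu\le\theta^2R^2/(2b)=\theta eB/(2R).$$
Buying $\theta\delta$ therefore leaves an account at least $(1-\theta)w+\theta f$. Hence
$$g(q,w,\mu)\ge bB(e^+)^2/(2R^3).\tag{C.1}$$

**Movement between turns.** Let $P_t$ be the distribution on $\Omega$ proportional to $e^{q_t\cdot\omega/b}$, and put $\tau_t=\mathrm{TV}(P_{t-1},P_t)$. Then
$$J_t=-b\ln\sum_\omega\sqrt{P_{t-1}(\omega)P_t(\omega)}\ge b\tau_t^2/2.\tag{C.2}$$
By (2.1), $m_t=\max_{q\in\mathcal Q}W_q(\nu_t)$, so $|m_t-m_{t-1}|\le R\tau_t$. The same bound holds for $m_{i,t}$ when $i$ is not the mover. In that case $|\alpha_{i,t}-\alpha_{i,t-1}|\le2R\tau_t/B$.

If $u+1$ is the first turn of $i$ after $t$, convexity of $V$ and the martingale property give
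$$\mathbb E\,e_{i,t}\le\mathbb E\,e_{i,u}+\frac{2R^2}B\sum_{t<k\le u}\mathbb E\,\tau_k.$$

**Summation.** Summing over $i$ and $t<T$ gives the upper bound
$$N\sum_{k\le2T}\mathbb E\,e^+_{i(k),k-1}+\frac{2N^2R^2}B\sum_{k\le2T}\mathbb E\,\tau_k.$$
Apply Cauchy–Schwarz, (C.1), (C.2) and Lemma 3.3. The two terms are at most $2N$ and $4N^2$ times $(R^2/B)\sqrt{TR/(b(1-\beta))}$, respectively. ∎

## D EXISTENCE OF EQUILIBRIA

We prove Proposition 2.2. As in Manelli (1996), messages keep moves distinguishable when we pass to a limit. Put $K=2\sum_i|\Sigma_i|$.

**Schemes.** A *scheme* is a finitely branching infinite tree whose nodes are labeled by states, so that every path respects the budgets. It also specifies a distribution over children for each node and each signal of the mover. Traders follow the scheme and use messages to name the chosen child. After a move off the tree, nobody trades.

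A best deviation travels along the tree and possibly exits with one optimal trade. A trader's *regret* is her best deviation payoff minus her payoff in the scheme. We need a $K$-ary scheme with zero regrets.

**Semicontinuity.** The $K$-ary schemes form a compact space in the product topology, and payoffs are continuous on it. The exit value is lower semicontinuous in the state, account and belief, for the following reasons.

If $w\ne0$, then $w(\nu)>0$ at the current price $\nu$. A small step toward the constant account $w(\nu)$ is then strictly feasible. By concavity, strictly feasible trades approach the optimum, and they remain feasible under small perturbations. If $w=0$, then (2.1) forces the exit value to be zero, its least possible value.

The payoff of a fixed pure deviation is a sum of non-negative lower semicontinuous terms. So regrets are lower semicontinuous, and it suffices to find $K$-ary schemes with arbitrarily small regrets.

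**Approximation.** Stop trading after period $T$. At each node allow finitely many trades, including the null trade, whose resulting accounts are $\varepsilon$-dense among the feasible ones. This finite game has a Nash equilibrium in behavior strategies. It gives a scheme with regrets at most $\varepsilon+R\beta^T$, since an exit by period $T$ can be imitated by an allowed trade followed by null trades.

**Pruning.** At a node with mover $i$, multiply the probability of each child $a$ by a weight $c_a\ge0$ that does not depend on her signal. Impose the following conditions.

- The probabilities still sum to one for each signal of $i$, and her total payoff is unchanged.
- For each $j\ne i$ and each $s_j$, both her payoff and her best deviation payoff from this node onward are unchanged. Here payoffs are weighted by the probabilities of nature's and her opponents' moves.

These are at most $K$ linear equations in $c$. The best deviation payoff is linear because $j$ observes the child and optimizes separately below each one. The equations have the solution $c\equiv1$, so by Carathéodory's theorem they have a non-negative solution with at most $K$ nonzero entries. Adopt it and delete the children of weight zero. No regret increases.

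Repeat this at each of the finitely many nodes with more than $K$ children. Then pad the tree with copies of existing subtrees, played with probability zero. The result is a $K$-ary scheme with regrets at most $\varepsilon+R\beta^T$. ∎

The same proof applies to a market with a poll, with the forecasts included in the node labels.
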